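# Global Convergence and Complexity of Inexact Augmented Lagrangian Method with Arbitrarily Short Inner Loops for Zero-One Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact augmented Lagrangian method (IALM) of Zhang and Xiu for zero-one composite optimization. Its convergence theorem requires a strongly convex smooth term, a data matrix of full row rank, and subproblems solved to geometrically vanishing tolerances. We remove these three requirements together by linking the multiplier step to the progress of the inner loop. Inner loops of any length are allowed. One linearized sweep suffices with a constant short multiplier step, and a bounded average number of sweeps suffices with full steps. The penalty parameter is fixed and explicit. For every data matrix and every smooth term bounded below, the working set changes an explicitly bounded number of times, and an $\varepsilon$-proximal stationary point is found with $O(\varepsilon^{-2})$ gradient evaluations. The whole primal-dual sequence converges if the smooth term is coercive and either convex or definable. Under strong convexity, the total work is $O(\log(1/\varepsilon))$. All constants are polynomial in natural condition measures. An example shows that one sweep with a full multiplier step can cycle for arbitrarily large penalties.

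## 1. Introduction.

The zero-one composite optimization problem (0/1-COP) is
$$\min_{w\in\mathbb R^p}\ f(w)+\lambda\|(Aw+b)_+\|_0, \tag{1}$$
where $f$ is smooth, $\lambda>0$, $0\ne A\in\mathbb R^{n\times p}$, $b\in\mathbb R^n$, and $\|u_+\|_0$ counts the positive entries of $u$. Multiplier methods work with its split form
$$\min_{w,u}\ f(w)+\lambda\|u_+\|_0\quad\text{s.t.}\quad Aw+b=u. \tag{2}$$
The model covers support vector machines (SVM), multi-label classification and rank correlation. Since $\|Bw\|_0=\|(Bw)_+\|_0+\|(-Bw)_+\|_0$, it also covers composite $\ell_0$ penalties, provided that dependent rows are allowed.

Zhang and Xiu [16] solve (2) by an inexact augmented Lagrangian method (IALM), whose subproblems are treated by alternating sweeps (0/1-BALM). They prove that the whole sequence converges to a local minimizer if $f$ is strongly convex, $A$ has full row rank, and the subproblem tolerances decay geometrically. They give no bound on the number of sweeps. The Newton variant [17] weakens the convexity requirement and converges R-linearly under a second-order condition. It retains the rank assumption and increasingly accurate subproblem solves.

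With one sweep per iteration, IALM becomes a linearized alternating direction method of multipliers (ADMM). The general theory of ADMM for discontinuous terms [4, 5, 9] needs a surjective $A$, and its fully linearized form also restricts the condition number. The ADMM for the zero-one SVM in [14] comes without a global convergence theorem. Lin, Yang, Chen and Ma [10] treat fixed-penalty ADMM with arbitrary linear maps, but their outer function is Lipschitz and prox-regular, which excludes (1).

Other approaches change the method more substantially. The penalty tends to infinity in [13], and safeguards are used in [1]. Ren and Xiao [12] compute multipliers by a pseudoinverse formula and obtain stationary accumulation points for general matrices. The Newton methods in [18, 19] need no rank condition, but they work on a dual problem and require convex data.

We ask whether IALM itself converges with a fixed penalty and bounded work per multiplier update, for arbitrary $A$ and possibly nonconvex $f$. We keep the linearized sweep of [16, Remark 1, Case I] and replace the tolerances by one inequality between computed quantities. Our contributions are as follows.

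- **Inner loops of any length.** The analysis covers a single-loop method, and a method with full multiplier steps whose average inner loop length is bounded. For both, and for every $(A,b)$, we bound the number of working-set changes and prove a total complexity of $O(\varepsilon^{-2})$ (Theorem 1).
- **Whole sequence convergence.** Iterates and multipliers converge if $f$ is coercive and either convex or definable. In the convex case the limit is a local minimizer, and no growth or Kurdyka–Łojasiewicz (KŁ) condition is used (Theorem 2).
- **A global linear bound.** For strongly convex $f$, we prove an R-linear rate and an explicit $O(\log(1/\varepsilon))$ bound counted from the first iteration (Theorem 3).
- **Necessity.** The step condition cannot be omitted, and neither can the two leading terms of the penalty bound (Section 6).

Several ideas come from earlier work. Combining short multiplier steps with polyhedral error bounds is due to Hong and Luo [8] and Zhang and Luo [15]. Restoring feasibility while preserving a multiplier, and adding a residual to the Lyapunov function, also appear in [10]. Relative inner tests are used in [6], and counting the support changes of hard thresholding appears in [11]. The new tool here is a family of Lyapunov functions, one for each working set, which differ from each other by less than the decrease forced by a change of working set.

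Sections 2 and 3 collect preliminaries and polyhedral estimates. Section 4 presents the method and Section 5 analyzes it. Sections 6 and 7 give examples and applications.

## 2. Notations and Preliminaries.

We write $[n]=\{1,\dots,n\}$ and $c(w)=Aw+b$. Subvectors and row submatrices are denoted by $u_S$ and $A_S$, and norms are Euclidean or spectral. The following assumption is in force throughout.

**Assumption 1.** The gradient $\nabla f$ is $l_f$-Lipschitz, and $f_{\inf}:=\inf f>-\infty$.

The descent lemma then gives $\|\nabla f(w)\|^2\le 2l_f(f(w)-f_{\inf})$. For $\rho>0$, the augmented Lagrangian is
$$\mathcal L(w,u,z)=f(w)+\lambda\|u_+\|_0+\langle z,c(w)-u\rangle+\tfrac\rho2\|c(w)-u\|^2 .$$
Let $\operatorname{Prox}(s)=\arg\min_u\{\lambda\|u_+\|_0+\frac\rho2\|u-s\|^2\}$ and $\theta=\sqrt{2\lambda/\rho}$. Componentwise, this map returns $0$ if $0<s_i<\theta$, the set $\{0,\theta\}$ if $s_i=\theta$, and $s_i$ otherwise. Its graph is closed.

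**Definition 1.** A triplet $(w,u,z)$ is *$\varepsilon$-P-stationary* if
$$u\in\operatorname{Prox}(u+z/\rho),\qquad \|\nabla f(w)+A^\top z\|\le\varepsilon,\qquad\|c(w)-u\|\le\varepsilon .$$
For $\varepsilon=0$ it is *P-stationary*, in the sense of [16] with parameter $1/\rho$.

For $T\subseteq S\subseteq[n]$, put
$$U_{S,T}=\{u:u_S\le0,\ u_T=0\},\qquad F_{S,T}=\{w:c(w)\in U_{S,T}\},\qquad F_S=F_{S,\emptyset}.$$
We fix two condition measures.

- $\gamma>0$ is a lower bound for all nonzero singular values of all row submatrices of $A$, and for all nonzero numbers $\|A^\top y\|$ with $y\in\{-1,0,1\}^n$. In particular, $\gamma\le\|A\|$.
- $\delta\in(0,\infty]$ is such that $F_{S,T}\neq\emptyset$ whenever $\|c(w)-u\|<\delta$ for some $w$ and some $u\in U_{S,T}$.

Both exist for every $(A,b)$. For $\delta$, note that each of the finitely many sets $c(\mathbb R^p)-U_{S,T}$ is a closed polyhedron, which contains $0$ exactly when $F_{S,T}\ne\emptyset$. If $A$ has full row rank, we may take its least singular value as $\gamma$, and $\delta=\infty$.

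We use two standard results. Hoffman's theorem [7] bounds the distance to the solution set of a consistent linear system by a constant times the violation of the system.

The second is the uniform KŁ inequality ([2] and [3, Lemma 6]). Let $\mathcal E$ be proper, lower semicontinuous, definable in an o-minimal structure, and equal to a finite value $\mathcal E^*$ on a compact set $\Omega$. Then there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
$$\varphi'(\mathcal E(X)-\mathcal E^*)\operatorname{dist}(0,\partial\mathcal E(X))\ge1$$
whenever $\operatorname{dist}(X,\Omega)<\eta$ and $0<\mathcal E(X)-\mathcal E^*<\eta$. Here $\partial$ is the limiting subdifferential.

## 3. Polyhedral Estimates.

Without a rank condition, $A^\top z$ does not control $z$. We first locate the uncontrolled directions. If $F_S\ne\emptyset$, let
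$$E_S=\{i\in S:c_i=0\text{ on }F_S\},\qquad Y_S=\{y:y_{E_S^c}=0,\ A^\top y=0\}.$$

**Property 1.** *Suppose that $F_{S,T}\ne\emptyset$.*

*(i) $\operatorname{dist}(w,F_{S,T})\le\|c(w)-u\|/\gamma$ for all $w$ and all $u\in U_{S,T}$.*

*(ii) If $q\ge0$ and $q_{T^c}=0$, then $\operatorname{dist}(q,Y_S)\le\|A^\top q\|/\gamma$.*

*(iii) $\langle y,c(w)\rangle=0$ for all $y\in Y_S$ and all $w$. Moreover, some $\zeta_S\in Y_S$ satisfies $(\zeta_S)_i\ge1$ for $i\in E_S$ and $\|\zeta_S\|\le2\sqrt n\|A\|/\gamma$.*

*Proof.* If $y$ is supported on linearly independent rows, then $\|y\|\le\|A^\top y\|/\gamma$. We also use the following fact:

(∗) If $y\ge0$, $y_{S^c}=0$ and $\langle y,c(\cdot)\rangle\equiv0$, then $y\in Y_S$.

Indeed, $A^\top y=0$, and on $F_S$ the terms $y_ic_i$ are nonpositive with sum zero.

(i) Let $w'$ be the projection of $w$ onto $F_{S,T}$. Then $w-w'=A^\top y$, where $y$ is supported on indices of $S$ active at $w'$, and $y_i\ge0$ for $i\notin T$. By Carathéodory's theorem, the corresponding rows may be taken independent. Since $\langle y,u\rangle\le0$,
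$$\|w-w'\|^2=\langle y,c(w)\rangle\le\langle y,c(w)-u\rangle\le\|w-w'\|\,\|c(w)-u\|/\gamma .$$

(ii) The polyhedron $\{y\ge0:y_{T^c}=0,\ A^\top y=A^\top q\}$ contains no line. Hence $q=q'+y$, where $q'$ is a convex combination of vertices, $y\ge0$, $y_{T^c}=0$ and $A^\top y=0$. Vertices are supported on independent rows, so $\|q'\|\le\|A^\top q\|/\gamma$. The function $\langle y,c(\cdot)\rangle$ is constant and vanishes on $F_{S,T}$. Thus $y\in Y_S$ by (∗).

(iii) For $y\in Y_S$, the function $\langle y,c(\cdot)\rangle$ is constant and vanishes on $F_S$. This proves the first claim.

For $i\in E_S$ we have $\min_{F_S}c_i=0$. Linear programming duality gives $y\ge0$, supported on $S$, with $c_i+\langle y,c(\cdot)\rangle\equiv0$. Summing over $i\in E_S$ and using (∗), we find a vector of $Y_S$ that is at least $1$ on $E_S$. Hence $-A^\top\mathbf 1_{E_S}$ is a nonnegative combination of rows indexed by $E_S$. By Carathéodory's theorem, the coefficient vector $\nu$ can be chosen with $\|\nu\|\le\sqrt n\|A\|/\gamma$. Take $\zeta_S=\mathbf 1_{E_S}+\nu$. ∎

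Next we introduce a model of the multiplier step, used only in the analysis. Fix $l>0$ with $l\ge l_f$. Let $\Pi_S$ be the projection onto the cone $\{q\ge0:q_{S^c}=0\}$, and define
$$\mathcal Q_S(z,x)=\mathop{\arg\min}_{q\ge0,\ q_{S^c}=0}\Big\{\tfrac1{2l}\|A^\top q\|^2-\langle q,c(x)\rangle+\tfrac1{2\rho}\|q-z\|^2\Big\},$$
$$\hat g_S(z,w)=\mathcal Q_S\big(z,w-\nabla f(w)/l\big)-z .$$
The optimality condition of this problem shows that, for any $q$ and $v$,
$$q=\Pi_S(z+\rho c(v))\iff q=\mathcal Q_S(z,v+A^\top q/l). \tag{3}$$

**Property 2.** *(i) The map $\mathcal Q_S$ is $(l/\gamma)$-Lipschitz in $x$. The map $\hat g_S$ is $1$-Lipschitz in $z$ and $(2l/\gamma)$-Lipschitz in $w$.*

*(ii) If $q=\Pi_S(z+\rho c(w))$, then $\|q-z-\hat g_S(z,w)\|\le\|\nabla f(w)+A^\top q\|/\gamma$.*

*(iii) Let $\rho\gamma^2\ge2l$, $\tau\in[0,1]$ and $\hat g=\hat g_S(z,w)$. If $\|\hat g\|<\rho\delta$, then $\|\hat g_S(z+\tau\hat g,w)\|\le(1-\tau/2)\|\hat g\|$.*

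*Proof.* (i) The vector $\mathcal Q_S(z,x)$ is the proximal map of a fixed convex function evaluated at $z+\rho c(x)$. Hence it is continuous, and $\mathcal Q_S(z,x)-z$ is nonexpansive in $z$. If $q=\mathcal Q_S(z,x)$ has support $T$, then
$$q_T=(\rho^{-1}I+l^{-1}A_TA_T^\top)^{-1}(c(x)+z/\rho)_T .$$
The linear part of this map of $x$ has singular values $s/(\rho^{-1}+s^2/l)\le l/\gamma$, where $s$ ranges over the singular values of $A_T$. Along any segment, $\mathcal Q_S(z,\cdot)$ is a continuous selection of finitely many such affine maps. It is therefore $(l/\gamma)$-Lipschitz. Finally, $w\mapsto w-\nabla f(w)/l$ is $2$-Lipschitz.

(ii) This follows from (3) and (i).

(iii) Put $x=w-\nabla f(w)/l$, $q=z+\hat g$ and $v=x-A^\top q/l$, and let $T$ be the support of $q$. By (3), the vector $u:=c(v)-\hat g/\rho$ lies in $U_{S,T}$. The definition of $\delta$ and Property 1(i) give $v'\in F_{S,T}$ with $\|v'-v\|\le\|\hat g\|/(\rho\gamma)$. For $z_\tau=z+\tau\hat g$,
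$$z_\tau+\rho c\big(v+\tau(v'-v)\big)=q+\rho\big((1-\tau)u+\tau c(v')\big)\in q+U_{S,T}.$$
The map $\Pi_S$ sends this vector to $q$, so $q=\mathcal Q_S(z_\tau,x+\tau(v'-v))$ by (3). Part (i) now yields
$$\|\mathcal Q_S(z_\tau,x)-z_\tau\|\le\|q-z_\tau\|+\frac{\tau l}{\rho\gamma^2}\|\hat g\|\le(1-\tau/2)\|\hat g\|.\qquad∎$$

## 4. Inexact Augmented Lagrangian Method for 0/1-COP.

**Algorithm 1 (IALM without subproblem tolerances).** Choose $\mu,\rho,t>0$, $\chi\ge1$, $w^0$ and $z^0$, and set $u^0=c(w^0)$. For $k=0,1,\dots$, perform two steps.

*Primal step.* Starting from $w^{k,0}=w^k$, carry out $N_k\ge1$ sweeps. For $j=0,\dots,N_k-1$, set $s^{k,j}=c(w^{k,j})+z^k/\rho$ and
$$u_i^{k,j+1}=\begin{cases}0,&0<s_i^{k,j}<\theta,\\ s_i^{k,j},&\text{otherwise,}\end{cases}\qquad q^{k,j}=\rho(s^{k,j}-u^{k,j+1}),$$
$$d^{k,j}=-\tfrac1t\big(\nabla f(w^{k,j})+\mu(w^{k,j}-w^k)+A^\top q^{k,j}\big),\qquad w^{k,j+1}=w^{k,j}+d^{k,j}. \tag{4}$$
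Let $(w^{k+1},u^{k+1})=(w^{k,N_k},u^{k,N_k})$. Write $q^k$ and $d^k$ for the vectors of the last sweep, and put
$$D_k=t\sum_{j<N_k}\|d^{k,j}\|^2+\mu\|w^{k+1}-w^k\|^2 .$$

*Multiplier step.* Set $g^k=\rho(c(w^{k+1})-u^{k+1})$ and $z^{k+1}=z^k+\tau_kg^k$, where
$$1/\chi\le\tau_k\le1,\qquad \chi\tau_k\,t\|d^k\|^2\le D_k. \tag{5}$$

**Remark 1.** The analysis covers all choices of $N_k$ and $\tau_k$ that satisfy (5). The step $\tau_k=1/\chi$ is admissible for every $N_k$. Two choices are of particular interest.

- The *single-loop rule* takes $N_k=1$ and $\tau_k=1/\chi$.
- The *full-step rule* takes $\tau_k=1$, as in [16], and stops at the first sweep for which (5) holds.

A sweep costs one gradient of $f$ and one product with each of $A$ and $A^\top$.

We now fix the parameters. Take any $\mu>0$ and any $\kappa>\|A\|/\gamma$. Let $\Gamma=2\sqrt n\,\kappa$. If all sets $E_S$ are empty, we may instead take $\Gamma=2$. In either case $\|\zeta_S\|\le\Gamma$. Set
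$$l=\max\{l_f,\mu\},\quad\Lambda=f(w^0)-f_{\inf}+n\lambda,\quad\chi=5400\,\Gamma^2\kappa^2,\quad t=\kappa^2\gamma^2\rho,$$
$$\rho\ge\max\left\{\Big(\frac{7200\,\Gamma\chi\Lambda}{\lambda}\Big)^2\frac{l^2}{\mu\gamma^2},\ \ \frac{200\kappa^2\Lambda}{\delta^2},\ \ \frac{3l}{\kappa^2\gamma^2-\|A\|^2},\ \ \frac{100\|z^0\|^2}{\Lambda}\right\}. \tag{6}$$
These settings hold throughout Sections 4 and 5. The numerical constants have not been optimized. With $Z=\sqrt{\rho\Lambda}$, they imply
$$t\ge\rho\|A\|^2+3l,\qquad t\ge\rho\gamma^2\ge\frac{18\chi^2l^2}{\mu}\ge18\chi^2l,\qquad\chi\ge21600\kappa^2,\qquad\rho\delta>14\kappa Z. \tag{7}$$

The *working set* of a sweep is $S=\{i:s_i^{k,j}<\theta\}$. By construction,
$$q^{k,j}=\Pi_S(z^k+\rho c(w^{k,j})),\qquad\|q^{k,j}\|\le\sqrt n\rho\theta\le\sqrt2Z,\qquad q_i^{k,j}u_i^{k,j+1}=0.$$
Also, $u_i^{k,j+1}\le0$ on $S$ and $u_i^{k,j+1}\ge\theta$ outside $S$. Let $S_k=\{i:u_i^k\le0\}$, so that $S_{k+1}$ is the last working set of iteration $k$. We shall use the identity
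$$z^k+g^k=q^k+\rho Ad^k \tag{8}$$
and the quantities $\mathcal L_k=\mathcal L(w^k,u^k,z^k)$, $a_k=\|\hat g_{S_k}(z^k,w^k)\|$,
$$\mathcal R_k=D_k+\frac{\tau_k}{\rho}\|g^k\|^2,\qquad e_k=\frac1\gamma\Big(2t\|d^k\|+\frac{3l}{\tau_k}\|w^{k+1}-w^k\|\Big).$$

**Lemma 1 (One Iteration).** *Let $\hat g=\hat g_{S_{k+1}}(z^k,w^k)$. Then the following assertions hold.*

*(i) $\mathcal L_{k+1}\le\mathcal L_k-D_k/2+\tau_k\|g^k\|^2/\rho$.*

*(ii) $\tau_ke_k^2\le9\kappa^2\rho D_k/\chi$. In particular, $e_k\le3\kappa\sqrt{\rho D_k}$.*

*(iii) $\|q^k-z^k-\hat g\|+\rho\|Ad^k\|\le e_k$. In particular, $\|g^k-\hat g\|\le e_k$.*

*(iv) $\|A^\top q^k\|/\gamma+\rho\|Ad^k\|\le\|\nabla f(w^k)\|/\gamma+e_k$.*

*(v) If $\|\hat g\|<\rho\delta$, then $a_{k+1}\le\|g^k\|+3e_k$ and $a_{k+1}^2\le\|\hat g\|^2+\tau_k(9e_k^2-\|g^k\|^2/4)$.*

*Proof.* (i) Consider $\mathcal L(w,u,z^k)+\frac\mu2\|w-w^k\|^2$. A sweep minimizes this function in $u$, and then takes a gradient step of length $1/t$ in $w$. Its $w$-gradient is $t$-Lipschitz by (7), so the sweep lowers it by at least $\frac t2\|d^{k,j}\|^2$. The multiplier step adds $\tau_k\|g^k\|^2/\rho$ to $\mathcal L$.

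(ii) By (5) and (7),
$$\gamma^2\tau_ke_k^2\le\Big(\frac{8t}\chi+\frac{18\chi l^2}\mu\Big)D_k\le\frac{9t}\chi D_k .$$

(iii), (iv) Let $\bar w=w^{k+1}-d^k$. By (4), $\|\nabla f(\bar w)+A^\top q^k\|\le t\|d^k\|+l\|\bar w-w^k\|$. Using Property 2(i),(ii), we see that both $\gamma\|q^k-z^k-\hat g\|$ and $\|A^\top q^k\|-\|\nabla f(w^k)\|$ are at most
$$t\|d^k\|+3l\|\bar w-w^k\|\le(t+3l)\|d^k\|+3l\|w^{k+1}-w^k\|.$$
Now add $\gamma\rho\|Ad^k\|\le(t-3l)\|d^k\|$. The last claim in (iii) follows from (8).

(v) We have $\|z^{k+1}-z^k-\tau_k\hat g\|\le\tau_ke_k$ and $(2l/\gamma)\|w^{k+1}-w^k\|\le\tau_ke_k$. Property 2(i),(iii) therefore gives
$$a_{k+1}\le(1-\tau_k/2)\|\hat g\|+(\tau_k/2)(4e_k).$$
The first claim follows from (iii). For the second, use convexity of the square and $\|\hat g\|^2\ge\|g^k\|^2/2-e_k^2$. ∎

The function in the proof of (i) is bounded below. Thus $d^{k,j}\to0$ if the sweeps are continued indefinitely, and (5) holds with $\tau_k=1$ for all sufficiently large $N_k$. In particular, the full-step rule is well defined.

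The next lemma shows that changing the working set forces a definite residual.

**Lemma 2 (Changes of the Working Set).** *(i) If sweeps $j$ and $j+1$ of iteration $k$ have different working sets, then $2\lambda\le5\kappa^2t(\|d^{k,j}\|^2+\|d^{k,j+1}\|^2)$.*

*(ii) If $k\ge1$ and $S_{k+1}\ne S_k$, then $2\lambda\le3\chi(\mathcal R_{k-1}+\mathcal R_k)$.*

*Proof.* (i) Denote the data of the two sweeps by $S,s,q,d$ and $S',s',q',d'$, so that $s'-s=Ad$. Put $y=\mathbf 1_{S'\setminus S}-\mathbf 1_{S\setminus S'}$. Every index in the support of $y$ crosses the threshold $\theta$, and it satisfies $y_i(s_i'-s_i)<0$. Hence $\langle A^\top y,d\rangle<0$. So $A^\top y\ne0$, and $\|A^\top y\|\ge\gamma$.

Checking the four possibilities for membership in $S$ and $S'$ gives
$$|q_i'-q_i-\rho\theta y_i|\le\rho|s_i'-s_i|\quad\text{for all }i.$$
By (4), $\|A^\top(q'-q)\|\le t\|d'\|+(t+2l)\|d\|$. Therefore
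$$\rho\theta\gamma\le\|A^\top(q'-q)\|+\rho\|A\|^2\|d\|\le t\|d'\|+2t\|d\|.$$
Squaring and applying the Cauchy–Schwarz inequality proves (i).

(ii) If the working set changes within iteration $k$, the claim follows from (i). Otherwise the first sweep already has working set $S_{k+1}$, so $\|u^k-u^{k,1}\|\ge\theta$. With $\hat g$ as in Lemma 1, Property 2(ii) gives
$$\|q^{k,0}-z^k-\hat g\|\le t\|d^{k,0}\|/\gamma\le\kappa\sqrt{\rho D_k}.$$
Since $\rho(u^k-u^{k,1})=q^{k,0}-z^k-g^{k-1}$, Lemma 1(ii),(iii) yields
$$\sqrt{2\lambda\rho}\le\|g^{k-1}\|+\|g^k\|+4\kappa\sqrt{\rho D_k}.$$
The Cauchy–Schwarz inequality and (5) now give $2\lambda\le(2\chi+16\kappa^2)(\mathcal R_{k-1}+\mathcal R_k)$, and $16\kappa^2\le\chi$. ∎

## 5. Convergence Analysis of IALM.

Set $M=2\sqrt{l\Lambda}/\gamma$ and $K=2\Gamma M$. By (6),
$$4M\le K\le\frac{\lambda}{1800\chi\Lambda}Z\le\frac Z{1800}. \tag{9}$$
For $F_S\ne\emptyset$, let $P_S$ be the orthogonal projector onto $Y_S$, and define
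$$W_S(z)=\|P_Sz-M\zeta_S\|^2+(\|z-P_Sz\|-M)_+^2,$$
$$\Psi_S(z,w)=W_S(z)+\min\{\|\hat g_S(z,w)\|,4M\}^2 .$$
The first term will compensate for large multiplier steps, and the second for small ones. The function $W_S$ is the squared distance to the set $M\zeta_S+\{x\perp Y_S:\|x\|\le M\}$, which lies in the ball of radius $K$. Hence, for every such $S$,
$$(\|z\|-K)_+^2\le\Psi_S(z,w)\le(\|z\|+K)^2+K^2. \tag{10}$$

**Lemma 3 (Descent Property).** *Suppose that $f(w^k)\le f_{\inf}+2\Lambda$ and $\|z^k\|\le Z/2$. Let $S=S_{k+1}$ and $T=\{i:u_i^{k+1}=0\}$. Then $F_{S,T}\ne\emptyset$ and*
$$\Psi_S(z^{k+1},w^{k+1})-\Psi_S(z^k,w^k)\le\tau_k\big(6\Gamma^2e_k^2-\|g^k\|^2/20\big).$$

*Proof.* We drop the index $k$ and write $u=u^{k+1}$, $z^+=z^{k+1}$, $\tilde z=z+g$, $P=P_S$ and $\zeta=\zeta_S$. Since
$$\|c(w^{k+1}-d)-u\|=\|q-z\|/\rho<2Z/\rho<\delta,$$
the set $F_{S,T}$ is nonempty. The bound on $f(w^k)$ gives $\|\nabla f(w^k)\|\le\gamma M$. As $Y_S$ is orthogonal to the range of $A$, we obtain from (8), Property 1(ii) and Lemma 1(iv) that
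$$P\tilde z=Pq,\qquad\|q-Pq\|\le M+e,\qquad\|\tilde z-P\tilde z\|\le M+e. \tag{11}$$

We first treat the component in $Y_S$. If $u_i\neq0$, then $q_i=0$, so $(Pq)_i\le M+e$. Since $u_{E_S}\le0$, Property 1(iii) gives
$$\begin{aligned}\langle P\tilde z-M\zeta,g\rangle&=\rho\sum_{i\in E_S}\big((Pq)_i-M\zeta_i\big)|u_i|\\&\le e\rho\sum_{i\in E_S}|u_i|\le e\langle\zeta,g\rangle\le\Gamma e\|Pg\|.\end{aligned}$$
It follows that
$$\begin{aligned}\|Pz^+-M\zeta\|^2-\|Pz-M\zeta\|^2&=2\tau\langle P\tilde z-M\zeta,g\rangle-\tau(2-\tau)\|Pg\|^2\\&\le\tau\big(2\Gamma^2e^2-\tfrac12\|Pg\|^2\big).\end{aligned}$$

For the orthogonal component, put $s=(\|z-Pz\|-M)_+$. Since $z^+=(1-\tau)z+\tau\tilde z$, convexity and (11) give
$$(\|z^+-Pz^+\|-M)_+^2\le(1-\tau)s^2+\tau e^2.$$
Moreover, $\|g\|\le\|Pg\|+s+e+2M$, so $(\|g\|-2M)_+^2\le4(\frac12\|Pg\|^2+s^2+e^2)$. Combining these estimates, we get
$$W_S(z^+)-W_S(z)\le\tau\big((2\Gamma^2+2)e^2-\tfrac14(\|g\|-2M)_+^2\big). \tag{12}$$

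Let $\hat g=\hat g_S(z^k,w^k)$. There are two cases.

*Case I: $\|\hat g\|<4M$.* Then $\|\hat g\|<\rho\delta$ by (7) and (9). By Lemma 1(v), the increment of the second term of $\Psi_S$ is at most $\tau(9e^2-\|g\|^2/4)$. Adding (12) and using $\Gamma\ge2$ proves the claim.

*Case II: $\|\hat g\|\ge4M$.* The second term of $\Psi_S$ cannot increase. Lemma 1(iii) gives $4M\le\|g\|+e$, and hence $\|g\|\le2(\|g\|-2M)_++e$. Therefore $(\|g\|-2M)_+^2\ge\|g\|^2/5-e^2$, and (12) proves the claim. ∎

**Lemma 4 (Sequence Boundedness).** *For all $k$, we have $f(w^k)\le f_{\inf}+2\Lambda$ and $\|z^k\|\le Z/2$. Moreover, $\sum_{k\ge0}\mathcal R_k\le16\Lambda$.*

*Proof.* Whenever $F_{S_k}\ne\emptyset$, define $\Phi_k=\mathcal L_k+25\Psi_{S_k}(z^k,w^k)/\rho$. We have $\mathcal L_k\ge f(w^k)-\|z^k\|^2/(2\rho)$ and $(\|z\|-K)_+^2\ge\|z\|^2/2-K^2$. Thus (9) and (10) give
$$\Phi_k\ge f(w^k)+12\|z^k\|^2/\rho-\Lambda/2. \tag{13}$$
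We prove by induction on $m$ that
$$F_{S_m}\ne\emptyset,\qquad\Phi_m+\frac18\sum_{k<m}\mathcal R_k\le f_{\inf}+\frac32\Lambda. \tag{14}$$
Together with (13), this implies all the assertions.

For $m=0$, we have $w^0\in F_{S_0}$, $\mathcal L_0\le f_{\inf}+\Lambda$ and $\|z^0\|\le Z/10$. Hence $\Phi_0\le f_{\inf}+1.3\Lambda$ by (9) and (10).

Assume (14) for all indices up to $m$, and let $k\le m$. By (13), Lemma 3 applies at $k$. In particular, $F_{S_{k+1}}\ne\emptyset$. By (9) and (10),
$$\frac{25}\rho\big(\Psi_{S_{k+1}}(z^k,w^k)-\Psi_{S_k}(z^k,w^k)\big)\le\frac{75KZ}{\rho}\le J:=\frac\lambda{24\chi}.$$
Lemma 1(ii) gives $150\Gamma^2\tau_ke_k^2/\rho\le D_k/4$. Thus Lemmas 1(i) and 3 imply
$$\Phi_{k+1}\le\Phi_k-\tfrac14\mathcal R_k+J\cdot\mathbf 1[S_{k+1}\ne S_k].$$
By Lemma 2(ii), at most $1+(3\chi/\lambda)\sum_{k\le m}\mathcal R_k$ indices $k\le m$ satisfy $S_{k+1}\neq S_k$. Summing over $k\le m$ therefore yields
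$$\Phi_{m+1}\le\Phi_0+J-\frac18\sum_{k\le m}\mathcal R_k .$$
Since $J\le\Lambda/24$, the induction is complete. ∎

We can now state the first convergence result. Put $C_0=16\Lambda\max\{4t,\chi/\rho\}$.

**Theorem 1 (Subsequence Convergence and Complexity).** *Let Assumption 1 hold, let $A\neq0$ and $b$ be arbitrary, and choose the parameters as in (6). Every run of Algorithm 1 has the following properties.*

*(i) At most $48\chi\Lambda/\lambda$ indices $k\ge1$ satisfy $S_{k+1}\ne S_k$. Within inner loops, the working set changes at most $80\kappa^2\Lambda/\lambda$ times in total.*

*(ii) For each $\varepsilon>0$, the triplet $(w^{k+1},u^{k+1},q^k)$ is $\varepsilon$-P-stationary for some $k<\lceil C_0/\varepsilon^2\rceil$.*

*(iii) Every accumulation point of $\{(w^k,u^k,z^k)\}$ is P-stationary. The sequence is bounded if $f$ is coercive.*

*(iv) The first $m$ iterations use $m$ sweeps under the single-loop rule, and at most $\lceil2\chi\rceil(m+80\kappa^2\Lambda/\lambda)$ sweeps under the full-step rule.*

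*Proof.* (i) Sum the inequalities of Lemma 2 and apply Lemma 4.

(ii) By construction, $u^{k+1}\in\operatorname{Prox}(u^{k+1}+q^k/\rho)$. From (4), (5) and (7),
$$\begin{aligned}\|\nabla f(w^{k+1})+A^\top q^k\|&\le(t+l)\|d^k\|+\mu\|w^{k+1}-w^k\|\le2\sqrt{t\mathcal R_k},\\ \|c(w^{k+1})-u^{k+1}\|&\le\sqrt{\chi\mathcal R_k/\rho}.\end{aligned} \tag{15}$$
The claim follows from $\min_{k<m}\mathcal R_k\le16\Lambda/m$.

(iii) By (8),
$$z^{k+1}-q^k=\rho Ad^k-(1-\tau_k)g^k=O(\sqrt{\mathcal R_k}). \tag{16}$$
Since $\mathcal R_k\to0$, we may pass to the limit in (15) and in the proximal inclusion. Boundedness follows from Lemma 4 and (15).

(iv) Sweeps of iteration $k$ with working set $S$ are gradient steps of length $1/t$ for
$$\phi_k(w)=f(w)+\tfrac\mu2\|w-w^k\|^2+\tfrac1{2\rho}\|\Pi_S(z^k+\rho c(w))\|^2. \tag{17}$$
The function $\phi_k-f$ is convex with a $t$-Lipschitz gradient. Hence $w\mapsto w-\nabla\phi_k(w)/t$ is $(1+l/t)$-Lipschitz.

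Suppose that $N=\lceil2\chi\rceil$ consecutive sweeps of one iteration share a working set, and let $d$ be the last of their steps. By (7), $2Nl/t\le\log2$. The squared norms of these steps thus sum to at least
$$N(1+l/t)^{-2N}\|d\|^2\ge\chi\|d\|^2.$$
So (5) holds with $\tau_k=1$ at that sweep. An inner loop containing $r$ changes therefore has at most $N(r+1)$ sweeps, and (i) completes the proof. ∎

Between changes of the working set, a simpler Lyapunov function is available. Lemmas 1 and 4 show that, for every $k$,
$$\|\hat g_{S_{k+1}}(z^k,w^k)\|\le\|q^k-z^k\|+e_k\le2Z+12\kappa Z<\rho\delta .$$
So Lemma 1(v) always applies. With $V_k=\mathcal L_k+5a_k^2/\rho$, Lemma 1(i),(ii),(v) gives
$$V_{k+1}\le V_k-\mathcal R_k/4\qquad\text{whenever }S_{k+1}=S_k. \tag{18}$$

**Theorem 2 (Whole Sequence Convergence).** *In the setting of Theorem 1, suppose that $\{w^k\}$ is bounded, as it is for coercive $f$.*

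*(i) If $f$ is definable in an o-minimal structure, for instance semialgebraic, then $\{(w^k,u^k,z^k)\}$ has finite length and converges to a P-stationary triplet.*

*(ii) If $f$ is convex, then $\{(w^k,u^k,z^k)\}$ converges to a P-stationary triplet $(w^*,u^*,z^*)$, and $w^*$ is a local minimizer of (1).*

*Proof.* By Theorem 1(i), all sweeps eventually have the same working set $S$. We consider only such iterations. The constants below are independent of $k$ and $j$.

(i) For $u_S\le0$, define
$$\mathcal E(w,u,z,a)=f(w)+\lambda|S^c|+\langle z,c(w)-u\rangle+\tfrac\rho2\|c(w)-u\|^2+5a^2/\rho,$$
and let $\mathcal E=+\infty$ elsewhere. This function is definable and continuous on its closed domain. The points $X^k=(w^k,u^k,z^k,a_k)$ are bounded, and $\mathcal E(X^k)=V_k$ decreases to a limit $V_\infty$. Thus $\mathcal E=V_\infty$ on their compact set of accumulation points.

Since $q^k$ is normal to $\{u:u_S\le0\}$ at $u^{k+1}$,
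$$\big(\nabla f(w^{k+1})+A^\top(z^{k+1}+g^k),\ \ q^k-z^{k+1}-g^k,\ \ g^k/\rho,\ \ 10a_{k+1}/\rho\big)\in\partial\mathcal E(X^{k+1}).$$
This vector is $O(\sqrt{\mathcal R_k})$ by (15), (16) and Lemma 1.

If $V_k=V_\infty$ for some such $k$, all later residuals vanish by (18). Otherwise put $\varphi_k=\varphi(V_k-V_\infty)$. For large $k$, the uniform KŁ inequality, concavity and (18) give $\mathcal R_k\le C\sqrt{\mathcal R_{k-1}}\,(\varphi_k-\varphi_{k+1})$. Hence
$$2\sqrt{\mathcal R_k}\le\sqrt{\mathcal R_{k-1}}+C(\varphi_k-\varphi_{k+1}).$$
In either case $\sum_k\sqrt{\mathcal R_k}<\infty$. The increments of $w^k$ and $z^k$ are $O(\sqrt{\mathcal R_k})$, and $u^{k+1}=c(w^{k+1})-g^k/\rho$. So the sequence has finite length, and its limit is P-stationary by Theorem 1(iii).

(ii) Let $(w^*,u^*,z^*)$ be an accumulation point. Then $u^*=c(w^*)$, $u_S^*\le0$, and $z^*$ belongs to the polyhedron
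$$\mathcal Z=\{y\ge0:\ y_{S^c}=0,\ A^\top y=-\nabla f(w^*),\ \langle y,u^*\rangle=0\}.$$

The function (17) is now $\mu$-strongly convex with a $t$-Lipschitz gradient. Its gradient step therefore contracts by the factor $1-\mu/t$, and $\sum_j\|d^{k,j}\|\le(t/\mu)\|d^{k,0}\|=O(\sqrt{\mathcal R_k})$. For one sweep, write $w=w^{k,j}$, $u=u^{k,j+1}$ and $q=q^{k,j}$. By (4), (8) and the nonexpansiveness of $\Pi_S$, both
$$\xi:=\nabla f(w)+A^\top q\qquad\text{and}\qquad r:=c(w)-u=(q-z^k)/\rho$$
are $O(\sqrt{\mathcal R_k})$.

Let $y$ be the projection of $q$ onto $\mathcal Z$, and put
$$\alpha=\|\nabla f(w)-\nabla f(w^*)\|,\qquad\beta=-\langle q,u^*\rangle-\langle y,u\rangle,\qquad\Theta_{k,j}=\alpha^2/l+\beta .$$
Both terms of $\beta$ are nonnegative, and $\beta=\langle q-y,u-u^*\rangle$. Hoffman's theorem gives
$$\|q-y\|\le C(\|\xi\|+\alpha+\beta). \tag{19}$$
For large $k$ we have $C\|r\|\le1/2$. Cocoercivity of $\nabla f$, (19) and Young's inequality then yield
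$$\langle\xi,w-w^*\rangle\ge\alpha^2/l+\beta-\|q-y\|\|r\|\ge\Theta_{k,j}/2-O(\mathcal R_k).$$
Since $w^{k,j+1}=\frac\mu tw^k+(1-\frac\mu t)\big(w-\frac{\xi}{t-\mu}\big)$, the numbers $x_j=\|w^{k,j}-w^*\|^2-\|w^k-w^*\|^2$ satisfy
$$x_0=0,\qquad x_{j+1}\le(1-\mu/t)x_j-\Theta_{k,j}/t+O(\mathcal R_k).$$
Write $\Theta_k=\Theta_{k,N_k-1}$. Summing the geometric series gives
$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\Theta_k/t+O(\mathcal R_k).$$
Thus $\sum_k\Theta_k<\infty$ and $\|w^k-w^*\|$ converges. As $w^*$ is an accumulation point, $w^k\to w^*$.

For the multipliers, take $y$ from the last sweep. Since $y,z^*\in\mathcal Z$, the function $\langle y-z^*,c(\cdot)\rangle$ vanishes identically. Therefore
$$\langle y-z^*,g^k\rangle=\rho\langle z^*-y,u^{k+1}\rangle\le\rho\Theta_k .$$
By (8) and (19), $|\langle z^k-y,g^k\rangle|=O(\mathcal R_k+\Theta_k)$. Consequently,
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2+O(\mathcal R_k+\Theta_k).$$
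Hence $z^k\to z^*$, and $u^k\to u^*$ by (15).

Finally, $z^*\in\mathcal Z$ shows that $w^*$ minimizes $f$ on $F_S$. Near $w^*$, we have $c_i(w)>0$ for all $i\notin S$, and $f(w)>f(w^*)-\lambda$. Nearby points of $F_S$ have the same loss count as $w^*$, and the other nearby points have a strictly larger count. So $w^*$ is a local minimizer of (1). ∎

**Theorem 3 (Linear Convergence).** *In the setting of Theorem 1, let $f$ be $\sigma$-strongly convex. Then $\{(w^k,u^k,z^k)\}$ converges R-linearly, and the primal limit is a local minimizer. For $0<\varepsilon<\sqrt{C_0}$, an $\varepsilon$-P-stationary triplet is found within*
$$\Big(1+\frac{48\chi\Lambda}\lambda\Big)\Big(1+2\Big\lceil\frac{24t}\sigma\log\frac{C_0}{\varepsilon^2}\Big\rceil\Big)$$
*iterations.*

*Proof.* For $F_S\ne\emptyset$, let $f_S=\min_{F_S}f$. We first show that, for every $k$ and $S=S_{k+1}$,
$$\big|V_{k+1}-f_S-\lambda|S^c|\big|\le(3t/\sigma)\mathcal R_k. \tag{20}$$

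Let $\psi=f+\langle q^k,c(\cdot)\rangle$, and let $T$ be as in Lemma 3. Then $\psi\le f$ on $F_S$ and $\psi=f$ on $F_{S,T}$. Strong convexity and (15) give
$$\psi(w^{k+1})\le f_S+2t\mathcal R_k/\sigma .$$
By Property 1(i) and (15), some $w'\in F_{S,T}$ lies within $\sqrt{\chi\mathcal R_k/\rho}/\gamma$ of $w^{k+1}$. The descent lemma and (7) yield
$$f_S\le\psi(w')\le\psi(w^{k+1})+(2\kappa\sqrt\chi+\chi/4)\mathcal R_k\le\psi(w^{k+1})+\chi\mathcal R_k .$$
Furthermore,
$$V_{k+1}-\lambda|S^c|-\psi(w^{k+1})=\frac1\rho\Big(\langle z^{k+1}-q^k,g^k\rangle+\tfrac12\|g^k\|^2+5a_{k+1}^2\Big).$$
With $\omega=\sqrt{\chi\rho\mathcal R_k}$, we have $\|g^k\|\le\omega$ and $e_k\le\omega/40$. By (16) and Lemma 1(iii),(v), the right-hand side is at most $8\chi\mathcal R_k$ in absolute value. Since $9\chi\le t/l\le t/\sigma$, this proves (20).

Suppose now that $m\ge j$ and $S_{m-j+1}=\dots=S_{m+j+1}$. Put $\Sigma_i=\sum_{k=m-i}^{m+i}\mathcal R_k$. For $1\le i\le j$, (18) and (20) give
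$$\Sigma_{i-1}\le4(V_{m-i+1}-V_{m+i+1})\le\frac{12t}\sigma(\Sigma_i-\Sigma_{i-1}).$$
Together with Lemma 4, this yields
$$\mathcal R_m\le16\Lambda\Big(1+\frac\sigma{12t}\Big)^{-j}. \tag{21}$$
The working set is eventually constant, so $\mathcal R_m$ decays geometrically. The increments of the sequence then decay geometrically as well. With Theorem 2(ii), this proves the first claim.

For the second, take $j=\lceil(24t/\sigma)\log(C_0/\varepsilon^2)\rceil$, and divide $S_1,S_2,\dots$ into blocks of $2j+1$ terms. By Theorem 1(i), one of the first $1+\lfloor48\chi\Lambda/\lambda\rfloor$ blocks is constant. Apply (21) to this block and use (15). ∎

**Remark 2.** Theorems 2 and 3 give the conclusion of the main theorem of [16] under weaker assumptions on both $f$ and $A$, with (5) in place of the tolerances. The price is a larger penalty bound, which depends on the starting point. The analysis concerns the linearized sweep. We make no claim for the other Bregman sweeps allowed in [16].

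## 6. Necessity of the Parameter Conditions.

The first example shows that (5) cannot be omitted, even for an invertible matrix and a convex $f$.

**Example 1 (Cycling with Full Steps).** Let $\lambda=1/2$, $b=0$ and $z^\circ=(1,9/20)^\top$, and set
$$H=\begin{pmatrix}1/10&-1/4\\-1/4&3/4\end{pmatrix},\qquad A=H^{1/2},\qquad f(w)=-\langle z^\circ,Aw\rangle+\tfrac12(\|w\|-1)_+^2 .$$
Then $0\prec H\prec I$, and $f$ is convex and coercive with a $1$-Lipschitz gradient. For a large integer $m$, take $\rho=t=(m+1/160)^2$, which corresponds to $\kappa=1/\gamma$. Run the iteration with $N_k=\tau_k=1$.

Put $x^k=\rho Aw^k/m$, $y^k=z^k/m$, $\pi^k=q^k/m$ and $s^k=x^k+y^k$. Let $v=Hz^\circ/m=(-1,7)^\top/(80m)$. As long as $\|w^k\|\le1$, the iteration reads
$$x^{k+1}=x^k+v-H\pi^k,\qquad y^{k+1}=\pi^k+x^{k+1}-x^k,$$
where $\pi_i^k=s_i^k$ if $0<s_i^k<1+1/(160m)$, and $\pi_i^k=0$ otherwise.

Start from $y^0=v$ and $s^0=(1,-\frac1{20}-v_2)$. Direct substitution gives the following values.

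| $k$ | $s^k$ | $\pi^k$ |
|---|---|---|
| $0$ | $(1,\ -\frac1{20}-v_2)$ | $(1,0)$ |
| $1$ | $(\frac95+v_1,\ \frac9{20})$ | $(0,\frac9{20})$ |
| $2$ | $(\frac98+2v_1,\ -\frac1{40}+v_2)$ | $0$ |
| $3\le k<m$ | $s^0-(m-k)v$ | $0$ |

Since $H(\pi^0+\pi^1)=mv$, we obtain $(x^m,y^m)=(x^0,y^0)$. Along this orbit $w^k=O(1/m)$, so the formulas are valid for large $m$. Also, $z^0=(-1,7)^\top/80$ is fixed and $\Lambda$ stays bounded. Thus (6) holds for all large $m$, and yet the iterates form a nonconstant periodic orbit.

**Example 2 (Lower Bounds on the Penalty).** At a P-stationary triplet, $0\le z_i\le\rho\theta$, $z_iu_i=0$, and no $u_i$ lies in $(0,\theta)$.

(a) Let $n=p=1$, $A=\gamma$, $b=0$ and $f(w)=\frac{l_f}2(w-a)^2$ with $a=\sqrt{2\lambda/l_f}$. The only candidates are $(w,z)=(a,0)$ and $(w,z)=(0,l_fa/\gamma)$. Each is P-stationary exactly when $\rho\ge l_f/\gamma^2$.

(b) Let $f(w)=w^2/2$, $A=(1,-1)^\top$ and $b=(\beta,\beta)^\top$ with $\beta>0$. Here we can take $\delta=\sqrt2\beta$. At a P-stationary triplet, either $z=0$ and $u=(\beta,\beta)$, or one entry of $u$ is $0$ and the other is $2\beta$. Hence $\theta\le2\beta$, which means $\rho\ge\lambda/\delta^2$.

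So a penalty bound valid for all data must dominate both $l_f/\gamma^2$ and $\lambda/\delta^2$. For $\mu=l_f>0$, $z^0=0$ and $\kappa=2\|A\|/\gamma$, the bound (6) exceeds their maximum by at most a polynomial in $n$, $\kappa$ and $\Lambda/\lambda$.

## 7. Applications.

### 7.1. Classification and Rank Correlation.

The SVM, twin SVM, multi-label and rank correlation models of [16, Section 7] all have a strongly convex quadratic $f$ and $b>0$. If $w\in F_S$, then
$$c_S(2w)=2c_S(w)-b_S<0.$$
Hence every $E_S$ is empty, and we may take $\Gamma=2$ and $\chi=21600\kappa^2$. Theorem 3 gives R-linear convergence to a local minimizer for all these models, including the cases $n>p$ and repeated samples. The full-step rule uses $O(\kappa^2)$ sweeps per multiplier update in the long run, regardless of the target accuracy.

### 7.2. Gradient Sparsity on Graphs.

Let $B$ be the oriented edge-node incidence matrix of a simple graph with $p$ nodes and at least one edge. The Potts problem
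$$\min_w\ f(w)+\lambda\|Bw\|_0$$
is (1) with $A=(B;-B)$ and $b=0$. This matrix never has full row rank. Since $0\in F_{S,T}$ always, we can take $\delta=\infty$.

We can also take $\gamma=1/p$. A nonzero vector $A^\top y$ with integer $y$ has norm at least $1$. If $x\perp\ker A_T$, then $x$ has mean zero on each component of the subgraph defined by $T$. Summing differences along paths gives $x_i^2\le p\|A_Tx\|^2$ for every $i$, and hence $\|x\|\le p\|A_Tx\|$.

Since $\|A\|^2\le2p$, the value $\kappa=2p^{3/2}$ is admissible. Let $f$ be $\sigma$-strongly convex, and take $\mu=l_f$, $z^0=0$ and equality in (6). Under either rule, the number of sweeps needed to reach an $\varepsilon$-P-stationary triplet is then at most
$$\operatorname{poly}(p,\ \Lambda/\lambda,\ l_f/\sigma)\cdot\big(1+\log(C_0/\varepsilon^2)\big)$$
for $0<\varepsilon<\sqrt{C_0}$, on every such graph.

## 8. Conclusion.

For 0/1-COP, IALM with linearized sweeps needs no subproblem tolerances, rank condition or strong convexity, once its multiplier step satisfies (5). Inner loops may be as short as one sweep, and the total work has explicit global bounds. The constants are conservative, and $\gamma$ and $\delta$ can be difficult to evaluate for general data. Finding the best dependence of the multiplier step on the conditioning of $A$ remains open.
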